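\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{exm}{Example}
\newtheorem{rmk}{Remark}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Heff}{H^{\mathrm{eff}}}
\newcommand{\eps}{\varepsilon}

\title{When the Neyman--Pearson lemma for e-values holds:\\ necessary and sufficient conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Neyman--Pearson lemma for e-values asserts that an expected utility-optimal e-value exists and is a function of a likelihood ratio.
For composite null hypotheses, this is known under sufficient conditions on the growth or integrability of the utility.
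We give necessary and sufficient conditions, for an arbitrary null hypothesis and simple alternative.
First, for every concave utility, an e-value cannot be beaten if and only if it admits a least favorable sequence of likelihood ratios.
Second, we determine when the lemma holds for all rescalings of a concave utility with sublinear multipliers, allowing the optimal expected utility to be infinite.
For regular utilities that grow at least logarithmically, the lemma holds if and only if one member of the effective null hypothesis passes an integrability test.
Third, apart from a trivial case, the lemma holds in every testing problem if and only if the utility is concave and $zU'(z)$ is bounded at infinity.
\end{abstract}

\section{Introduction}
The classical Neyman--Pearson lemma makes three claims about testing $P$ against $Q$.
A most powerful test exists.
A test of the form
\begin{align*}
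\textnormal{reject if } \frac{dQ}{dP} > c
\end{align*}
that exhausts its level is most powerful.
Finally, every most powerful test has this form, apart from ties.

\citet{koning} extends the lemma to e-values and to an arbitrary composite hypothesis $H$.
The problem becomes
\begin{align*}
\textnormal{maximize } \E^Q[U(\eps)] \quad \textnormal{subject to } \E^P[\eps] \leq 1 \textnormal{ for every } P \in H,
\end{align*}
for a utility function $U$.
If $U$ is smooth, the counterpart of the likelihood ratio test is a valid e-value with
\begin{align}\label{eq:intro}
\eps^* = (U')^{-1}\left(\lambda \frac{dP}{dQ}\right), \qquad \lambda(1 - \E^P[\eps^*]) = 0,
\end{align}
where $P$ lies in the effective hypothesis $\Heff \supseteq H$.
We call $(\lambda, P)$ a \emph{certificate}.

Of the three claims, only the second is unconditional in that work: a certified e-value is optimal.
The converse is proved under an integrability condition on the optimizer.
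Existence is proved if $U$ has logarithmic growth, or under a uniform integrability condition relative to a benchmark e-value.
In this paper, we determine what is actually needed.

\subsection{Least favorable sequences}
An optimal e-value need not have a certificate.
We show that it always has one in the limit: \eqref{eq:intro} is replaced by
\begin{align*}
\eps^* = \lim_{n \to \infty} (U')^{-1}\left(\lambda_n \frac{dP_n}{dQ}\right), \qquad \lambda_n(1 - \E^{P_n}[\eps^*]) \to 0,
\end{align*}
where the multipliers $\lambda_n$ may diverge.

More precisely, we attach a non-negative gap to each pair $(\lambda, P)$, which vanishes exactly for certificates.
Theorem \ref{thm:sequence} states that no valid e-value beats $\eps^*$ if and only if the gap can be made arbitrarily small.
It holds for every concave utility function, without smoothness, growth or integrability conditions.

\subsection{Existence when the expected utility is infinite}
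Log-optimal e-values exist even if their expected utility is infinite.
An exact existence criterion therefore cannot rest on finiteness of the optimal value.

We instead cap the evidence at $1/\alpha$ and ask how much is gained by doubling it:
\begin{align*}
\sup_\eps \E^Q[U(2b\eps \wedge 1/\alpha)] - \sup_\eps \E^Q[U(b\eps \wedge 1/\alpha)].
\end{align*}
Both terms may diverge as $\alpha \to 0$, but only their difference matters.
Theorem \ref{thm:existence} shows that its lower limit is finite and $o(b)$ if and only if every utility $U(b\,\cdot)$ admits a certificate, with multipliers that are $o(b)$.

In particular, it suffices to control $\eps U'(\eps)$, which may be much smaller than $U(\eps)$.
For regular utilities that grow at least logarithmically, Theorem \ref{thm:single} shows that a certificate exists if and only if
\begin{align*}
\E^P\left[(U')^{-1}\left(\lambda \frac{dP}{dQ}\right)\right] < \infty
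\end{align*}
for \emph{some} $\lambda > 0$ and \emph{some} $P \in \Heff$ equivalent to $Q$.
This $P$ need not be least favorable.

\subsection{Contributions to the e-value literature}
Besides these results for a given testing problem, we classify the utility functions that work in every problem.
Theorem \ref{thm:classification} covers all non-decreasing, right-continuous utilities, concave or not.
Unless the constant e-value $1$ already maximizes $U$, three properties are equivalent: an optimizer always exists, every optimizer has a certificate, and $U$ is concave with $zU'(z)$ bounded at infinity.

The sufficient condition in Corollary 4 of \citet{koning} is therefore also necessary.
Moreover, the step utility that he proposes cannot be covered by any general existence theorem.
We show that it has no optimizer in a Gaussian location problem.

\subsection{Related literature}
The closest work is \citet{koning}, whose setting we adopt and whose composite results (Theorem 3 and Corollaries 3 and 4) we strengthen.
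It builds on \citet{numeraire}, who treat log utility and negative powers for arbitrary hypotheses, following \citet{safe} and \citet{lardy}.
We borrow from \citet{numeraire} the idea of passing to the limit in the first-order conditions of bounded problems.
Their limit argument uses convexity of the marginal utility and the bound $zU'(z) \leq 1$.
Proposition \ref{prp:comparison} needs neither.

Other recent work imposes structure on the hypothesis, or fixes the utility.
\citet{constraints} prove existence for finitely generated and sub-$\psi$ hypotheses, and \citet{saha} treat constrained e-values when a least favorable pair exists.
\citet{testable} and \citet{grow} obtain duality theorems with composite alternatives, for tests and for log utility.

Our convex duality tools come from mathematical finance, and were brought to testing by \citet{cvitanic}.
\citet{ks99, ks03} give exact conditions for utility maximization when the optimal value is finite.
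\citet{bouchard} allow non-smooth utilities, and \citet{mostovyi} allows random ones.
Lemma \ref{lem:duality} is a variant of their conjugacy results.
Once a suitable benchmark is available, the last step of Theorem \ref{thm:existence} is a non-smooth version of Theorem 3.2 in \citet{mostovyi}.
What is new, as far as we know, is the construction of this benchmark from the capped problems, and the resulting criteria for infinite values.

Dual descriptions of optimal tests go back to \citet{krafft}, and characterizing a procedure by a sequence of priors with vanishing gap goes back to \citet{stein}.
Non-concave problems with finitely many constraints on an atomless space are solved by \citet{aumann}.
Our counterexamples use infinitely many constraints, together with the rapid oscillations familiar from the calculus of variations.

\section{From optimal e-values to certificates}
\subsection{Background: hypotheses and e-values}
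Let $H$ be a non-empty set of probability measures on a sample space $\mathcal{X}$, and let $Q$ be the alternative.
A measurable $\eps : \mathcal{X} \to [0, \infty]$ is a \emph{valid} e-value if $\E^P[\eps] \leq 1$ for every $P \in H$.
We write $\cE$ for the set of valid e-values.
The effective hypothesis $\Heff$ consists of all non-negative measures $P$ with $\E^P[\eps] \leq 1$ for every $\eps \in \cE$.

Call an event negligible if it is null under every $P \in H$.
By Lemma A.1 of \citet{numeraire}, $Q = Q_a + Q_s$, where $Q_s$ lives on a negligible event and $Q_a$ charges no such event.
E-values are unconstrained on negligible events, so only $Q_a$ matters.
From here on, $\E$ without superscript means $\E^{Q_a}$, and `a.s.' refers to $Q_a$.
Valid e-values are a.s.\ finite.

A \emph{dual pair} $(\lambda, P)$ consists of $\lambda \in [0, \infty)$ and $P \in \Heff$ with $P \ll Q_a$.
For measurable $y \geq 0$, define
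\begin{align*}
\|y\| := \sup_{\eps \in \cE} \E[y\eps].
\end{align*}
Then $\|y\| \leq \lambda$ if and only if $y = \lambda\, dP/dQ_a$ a.s.\ for some dual pair $(\lambda, P)$.
We therefore also write dual pairs as $(\lambda, y)$, in which form they are a convex set.

\subsection{Utility optimality}
A \emph{utility function} is a non-decreasing, right-continuous map $U : [0, \infty) \to [-\infty, \infty)$ that is finite on $(0, \infty)$.
If $U$ is concave, then $U'$ denotes its right derivative and $U'_-$ its left derivative, with $U'(0) := \lim_{z \downarrow 0} U'(z)$ and $U'_-(0) := \infty$.
The function $U'$ is non-increasing and right-continuous.

\begin{dfn}
Let $\eps^* \in \cE$ with $U(\eps^*)$ a.s.\ finite.
We call $\eps^*$ \emph{unbeaten} if
\begin{align*}
\E[(U(\eps) - U(\eps^*))^+] \leq \E[(U(\eps) - U(\eps^*))^-], \quad \textnormal{for every } \eps \in \cE.
\end{align*}
It is \emph{$U$-optimal} if, in addition, the left-hand side is always finite.
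\end{dfn}

This notion of $U$-optimality is that of \citet{koning}.
Its two parts say that no competitor is better, and that no comparison has the form $\infty - \infty$.

\subsection{Certificates}\label{sec:certificates}
\begin{dfn}
A dual pair $(\lambda, P)$ \emph{certifies} $\eps^* \in \cE$ if $\lambda(1 - \E^P[\eps^*]) = 0$ and
\begin{align*}
\eps^* \in \argmax_{z \in [0, \infty)} \left\{U(z) - \lambda \frac{dP}{dQ_a} z\right\}, \quad \textnormal{a.s.}
\end{align*}
We say that \emph{the Neyman--Pearson lemma holds} for $(U, H, Q)$ if some valid e-value is certified.
\end{dfn}

One certificate delivers all three classical claims.
Indeed, if $(\lambda, y)$ certifies $\eps^*$, then $U(\eps^*)$ is a.s.\ finite and, for $\eps \in \cE$,
\begin{align*}
U(\eps) - U(\eps^*) \leq y(\eps - \eps^*), \qquad \E[y(\eps - \eps^*)] \leq 0.
\end{align*}
So $\eps^*$ is $U$-optimal, which is Theorem 3 of \citet{koning}.
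If $\eps$ is unbeaten, both inequalities must be equalities.
The same pair therefore certifies every unbeaten e-value.

Certificates may fail to exist, even for the square root utility.

\begin{exm}[An optimizer without a certificate]\label{exm:box}
Let $U$ be concave with $zU'(z)$ unbounded on $[1, \infty)$, and choose $z_j \geq 1$ with $z_jU'(z_j) \geq j2^j$.
On $\{0, 1, 2, \dots\}$, let $Q(\{j\}) = 2^{-j}$ for $j \geq 1$, and
\begin{align*}
H = \{z_j^{-1}\delta_j + (1 - z_j^{-1})\delta_0 : j \geq 1\}.
\end{align*}
The e-value with $\eps^*(0) = 0$ and $\eps^*(j) = z_j$ is valid and a.s.\ at least as large as any other valid e-value.
It is therefore $U$-optimal.
A certificate would satisfy $y \geq U'(\eps^*)$, and hence $\lambda = \E[y\eps^*] \geq \sum_j 2^{-j} z_jU'(z_j) = \infty$.
\end{exm}

\section{A Neyman--Pearson lemma without integrability conditions}
\subsection{Least favorable sequences}
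Let $U$ be concave, and fix $\eps^* \in \cE$ with $U(\eps^*)$ a.s.\ finite.
We measure the failure of pointwise optimality by the random function
\begin{align*}
G(y) := \sup_{z \geq 0} \left\{(U(z) - U(\eps^*)) \wedge 1 - y(z - \eps^*)\right\}.
\end{align*}
The \emph{gap} of a dual pair is
\begin{align*}
\Gamma(\lambda, P) := \lambda(1 - \E^P[\eps^*]) + \E\left[G\left(\lambda \frac{dP}{dQ_a}\right)\right].
\end{align*}
Both terms are non-negative.
The truncation at $1$ is inactive near $z = \eps^*$, so by concavity the gap is zero if and only if the pair certifies $\eps^*$.
We call a sequence of dual pairs \emph{least favorable} if its gap tends to zero.

The proofs of the following theorem and of all later results are collected in the appendix.

\begin{thm}\label{thm:sequence}
Let $U$ be a concave utility function, and let $\eps^* \in \cE$ with $U(\eps^*)$ a.s.\ finite.
Then
\begin{align}\label{eq:gap}
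\inf_{(\lambda, P)} \Gamma(\lambda, P) = \max_{\eps \in \cE} \E[(U(\eps) - U(\eps^*)) \wedge 1].
\end{align}
Moreover, $\eps^*$ is unbeaten if and only if it has a least favorable sequence $(\lambda_n, P_n)$.
This sequence can be chosen such that $\lambda_n\, dP_n/dQ_a$ converges a.s.\ in $[0, \infty]$ to a limit $y$ with
\begin{align}\label{eq:limit}
U'(\eps^*) \leq y \leq U'_-(\eps^*), \quad \textnormal{a.s.}
\end{align}
\end{thm}

Hence, $\eps^*$ is $U$-optimal if and only if its comparisons are well-defined and it has a least favorable sequence.
If $U'$ is continuous and strictly decreasing from $\infty$ to $0$, then \eqref{eq:limit} is the limit formula from the introduction.

\begin{rmk}[Example \ref{exm:box}, continued]
Take $y_n(j) = U'(z_j) 1\{j \leq n\}$ and $\lambda_n = \E[y_n\eps^*] = \|y_n\|$.
Since $G(0) \leq 1$, the gap is at most $2^{-n}$, while $\lambda_n \to \infty$.
Without the truncation in $G$, each of these gaps would be infinite for unbounded $U$.
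\end{rmk}

\subsection{From a sequence to a certificate}
The limit in \eqref{eq:limit} is a certificate if $\eps^*$ can be reduced at a finite cost.

\begin{cor}\label{cor:converse}
Let $U$ be a concave utility function and let $\eps^*$ be unbeaten.
Suppose there is an $a \in [0, 1)$ such that, for every $\delta > 0$, some $\eta \in \cE$ satisfies
\begin{align*}
\E\left[(U(\eps^*) - U(a\eps^* + \delta\eta))^+\right] < \infty.
\end{align*}
Then $\eps^*$ is certified.
\end{cor}

The choice $\eta = 0$ recovers Corollary 3 of \citet{koning}.
The choice $a = 0$ and $\eta = 1$ shows that every optimizer with finite expected utility is certified, however steep $U$ is near zero.

\section{Existence}
\subsection{The value of doubling the evidence}
For concave $U$ and $b > 0$, let $U_b(z) := U(bz)$.
This is the utility of a statistician who holds evidence $b$ from earlier data and will multiply it by a new e-value.

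We compare three quantities.
The first involves only capped problems.
Let
\begin{align*}
V_\alpha(b) := \sup_{\eps \in \cE} \E[U(b\eps \wedge 1/\alpha)], \qquad \Delta(b) := \liminf_{\alpha \downarrow 0} \{V_\alpha(2b) - V_\alpha(b)\},
\end{align*}
and note that $V_\alpha(b)$ is always finite.

The second asks for one e-value whose marginal utility lies below a multiple of a null density:
\begin{align*}
\Lambda(b) := \inf_{\eta \in \cE} \|bU'(b\eta)\|.
\end{align*}
This is much less than a certificate, as it involves only an inequality and no complementary slackness.

The third is a moment bound:
\begin{align*}
M(b) := \sup_{\eps \in \cE} \E[m(b\eps)], \qquad m(z) := zU'(z) 1\{z \geq 1\}.
\end{align*}

\begin{prp}\label{prp:comparison}
For every concave utility function $U$, every pair $(H, Q)$ and every $b > 0$,
\begin{align*}
\tfrac{1}{8}\Lambda(4b) \leq \Delta(b) \leq 2\Lambda(b), \qquad \Delta(b) \leq 3M(b) + 3U'(b/2).
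\end{align*}
\end{prp}

The first inequality is the main step.
It turns a bound on the capped problems into a single e-value against which all utility gains are integrable.

\subsection{A criterion for every concave utility}
\begin{thm}\label{thm:existence}
Let $U$ be a concave utility function and let $(H, Q)$ be arbitrary.
The following statements are equivalent:
\begin{enumerate}
\item for every $b > 0$ the Neyman--Pearson lemma holds for $(U_b, H, Q)$, with multipliers $\lambda_b = o(b)$ as $b \to \infty$,
\item $\Delta(b) < \infty$ for every $b > 0$, and $\Delta(b) = o(b)$,
\item $\Lambda(b) < \infty$ for every $b > 0$, and $\Lambda(b) = o(b)$.
\end{enumerate}
Whether or not these hold, the multiplier of any certificate for $U_b$ satisfies
\begin{align}\label{eq:multiplier}
\Lambda(b) \leq \lambda_b \leq 4\Lambda(b/2).
\end{align}
\end{thm}

\begin{cor}[Existence from marginal utility]\label{cor:marginal}
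The statements of Theorem \ref{thm:existence} hold if $M(b) = o(b)$.
In particular, they hold if $U'(z) \to 0$ as $z \to \infty$ and $\{m(\eps) : \eps \in \cE\}$ is uniformly integrable under $Q_a$.
\end{cor}

\begin{rmk}[Earlier existence results]
Theorem \ref{thm:existence} contains three results that were previously proved separately.
\begin{itemize}
\item \textit{Logarithmic growth}. The condition in Corollary 4 of \citet{koning} states that $m$ is bounded, so that $M$ is bounded.
\item \textit{Simple hypotheses}. His Theorem 2 assumes $\E^P[\eps_\lambda] < \infty$ for all $\lambda > 0$, where $\eps_\lambda$ is the smallest pointwise maximizer. Then $\Lambda(b) \leq \lambda b$ whenever $b \geq \E^P[\eps_\lambda]$. As $\E^P[\eps_\lambda] \to 0$ for $\lambda \to \infty$, the third statement holds.
\item \textit{Finite values}. If $u(b) := \sup_\eps \E[U(b\eps)]$ is finite, then $\Delta(b) = u(2b) - u(b)$. The second statement becomes $u(b) = o(b)$, the condition of \citet{ks03}.
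\end{itemize}
Theorem 4 of \citet{koning} is of a different kind, since it presupposes a benchmark within finite expected utility of the optimum.
It also applies in Example \ref{exm:box}, with the optimizer as the benchmark, so it cannot yield a certificate.
\end{rmk}

\subsection{Reduction to a single null distribution}
For regular utilities, we can drop both the rescalings and the $o(b)$ requirement.
We assume that there are constants $0 < c_1 \leq c_2 < 1$ and $z_0 > 0$ such that
\begin{align}\label{eq:doubling}
c_1U'(z) \leq U'(2z) \leq c_2U'(z), \quad \textnormal{for } z \geq z_0.
\end{align}
This holds if the relative risk aversion $-zU''(z)/U'(z)$ stays in a compact subset of $(0, \infty)$ for large $z$.
Let $I(t) := \inf\{z \geq 0 : U'(z) \leq t\}$ be the generalized inverse of $U'$.

\begin{thm}\label{thm:single}
Let $U$ be a concave utility function satisfying \eqref{eq:doubling}, and let $(H, Q)$ be arbitrary.
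The following statements are equivalent:
\begin{enumerate}
\item the Neyman--Pearson lemma holds for $(U, H, Q)$,
\item $\Delta(1) < \infty$,
\item $U'(\eta) \leq \lambda\, dP/dQ_a$ a.s., for some $\eta \in \cE$ and some dual pair $(\lambda, P)$.
\end{enumerate}
If $zU'(z)$ is non-decreasing for large $z$, they are also equivalent to each of:
\begin{enumerate}
\setcounter{enumi}{3}
\item $\E[m(\eps)] < \infty$ for every $\eps \in \cE$,
\item for some dual pair $(\lambda, P)$, the variable $I(\lambda\, dP/dQ_a)$ is a.s.\ finite and $P$-integrable.
\end{enumerate}
\end{thm}

The fifth statement is the integrability test for a simple hypothesis.
To solve the existence problem for $H$, it is thus enough to run this test on a convenient member of $\Heff$.
Conversely, if every member fails the test, no certificate exists.

\subsection{Existence for every pair}
We now drop concavity and let the testing problem vary.
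If $U(1) = \sup U$, then $\eps^* \equiv 1$ is always certified by $\lambda = 0$, so we exclude this case.

\begin{thm}\label{thm:classification}
Let $U$ be a utility function, not necessarily concave, with $U(1) < \sup U$.
The following statements are equivalent:
\begin{enumerate}
\item for every pair $(H, Q)$, the Neyman--Pearson lemma holds,
\item for every pair $(H, Q)$, a $U$-optimal e-value exists,
\item for every pair $(H, Q)$, every $U$-optimal e-value is certified,
\item $U$ is concave and $\sup_{z \geq 1} zU'(z) < \infty$.
\end{enumerate}
The same holds if the first three statements are restricted to countable $H$ with $Q_s = 0$, or if the second only asks for an unbeaten e-value.
\end{thm}

\section{Applications to utility functions}
\subsection{Power utility}
Let $U(z) = (z^h - 1)/h$ with $0 < h < 1$, so that $I(t) = t^{-1/(1-h)}$.
By Theorem \ref{thm:single}, the Neyman--Pearson lemma holds if and only if
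\begin{align*}
\E\left[\left(\frac{dQ_a}{dP}\right)^{h/(1-h)}\right] < \infty
\end{align*}
for some $P \in \Heff$ equivalent to $Q_a$.
This is finiteness of a R\'enyi divergence of order $1/(1-h)$.
Since $m$ and $U$ are of the same order here, this case is also within reach of the finite-value theory of \citet{ks99}.

\subsection{Powers of the logarithm}
Between log utility and power utility, $m$ can be of smaller order than $U$.
Consider the concave utilities
\begin{align*}
U^{(r)}(z) := \left(\log(z + e^{r-1})\right)^r, \quad r > 1,
\end{align*}
which reward the order of magnitude of the evidence more than linearly.
Let $\eps^{\log}$ be the log-optimal e-value.

\begin{cor}\label{cor:logpower}
The Neyman--Pearson lemma holds for $(U^{(r)}, H, Q)$ if and only if
\begin{align*}
\E\left[(\log^+ \eps^{\log})^{r-1}\right] < \infty.
\end{align*}
For $r = 2$ and $Q_s = 0$, this is equivalent to $\mathrm{KL}(Q \,\|\, P) < \infty$ for some $P \in \Heff$.
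\end{cor}

A finite optimal value requires the $r$th moment of $\log^+ \eps^{\log}$.
The exact condition is weaker by one full moment.

\begin{exm}[Sub-Gaussian against heavy tails]
Let $H$ be any set of distributions on $\mathbb{R}$ that contains $N(0, 1)$ and whose members satisfy $\E^P[e^{tX}] \leq e^{t^2/2}$ for all $t \in \mathbb{R}$.
Let $Q$ be Student's $t$-distribution with three degrees of freedom.
Then $\mathrm{KL}(Q \,\|\, N(0, 1)) < \infty$, so a certified $U^{(2)}$-optimal e-value exists.

Mixing $e^{tX - t^2/2}$ over $t \sim N(0, 1)$ gives the valid e-value $e^{X^2/4}/\sqrt{2}$.
Its expected utility is infinite, because $Q$ has no fourth moment.
Hence, this problem is covered neither by logarithmic growth, nor by the finite-value theory, nor by any benchmark with integrable utility.
\end{exm}

\subsection{Step utility}
To express preferences over conventional levels, \citet{koning} suggests
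\begin{align*}
U(z) = w_{10} 1\{z \geq 10\} + w_5 1\{z \geq 20\} + w_1 1\{z \geq 100\},
\end{align*}
with non-negative weights, which we take not all zero.
By Theorem \ref{thm:classification}, an optimizer does not always exist.
This already happens for $H = \{N(\theta, 1) : \theta \in \mathbb{R}\}$ and $Q = N(0, 2)$.

To see this, let $\kappa := \max_{z > 0} U(z)/z > 0$, attained at $z_* \in \{10, 20, 100\}$.
As $Q$ is a mixture over $H$, every $\eps \in \cE$ satisfies $\E[U(\eps)] \leq \kappa\E[\eps] \leq \kappa$.

For $0 < \rho < 1/z_*$, let $A_k := \{x : kx \bmod 1 < \rho\}$.
The Gaussian density has bounded variation, so $N(\theta, 1)(A_k) \to \rho$ uniformly in $\theta$.
Hence $z_*1_{A_k}$ is valid for large $k$, and its expected utility tends to $\kappa z_*\rho$.
The supremum of the expected utility is therefore $\kappa$.

Attaining it requires $\E^{N(\theta, 1)}[\eps] = 1$ for almost every $\theta$.
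Completeness of the Gaussian family then gives $\eps = 1$ almost everywhere, which has utility zero.

\section{Discussion}
For a composite hypothesis, having an optimal e-value and having a certificate are different properties.
Theorem \ref{thm:sequence} describes the optimizers whether or not a certificate exists, while Theorems \ref{thm:existence} and \ref{thm:single} decide the existence of certificates.
The relevant quantity is the gain from scaling up the evidence, which can be finite when the expected utility is not.

Three questions remain.
For utilities that violate \eqref{eq:doubling}, our criterion treats the family $(U_b)_{b > 0}$ as a whole, and we have no exact criterion for one value of $b$.
We have not characterized the pairs $(H, Q)$ that admit an optimizer but no certificate.
Finally, we have not considered composite alternatives.

\begin{thebibliography}{99}
\bibitem[Aumann and Perles(1965)]{aumann}
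Aumann, R. J. and Perles, M. (1965). A variational problem arising in economics. \emph{J. Math. Anal. Appl.} \textbf{11} 488--503.

\bibitem[Bouchard et al.(2004)]{bouchard}
Bouchard, B., Touzi, N. and Zeghal, A. (2004). Dual formulation of the utility maximization problem: the case of nonsmooth utility. \emph{Ann. Appl. Probab.} \textbf{14} 678--717.

\bibitem[Cvitani\'c and Karatzas(2001)]{cvitanic}
Cvitani\'c, J. and Karatzas, I. (2001). Generalized Neyman--Pearson lemma via convex duality. \emph{Bernoulli} \textbf{7} 79--97.

\bibitem[Delbaen and Schachermayer(1994)]{ds}
Delbaen, F. and Schachermayer, W. (1994). A general version of the fundamental theorem of asset pricing. \emph{Math. Ann.} \textbf{300} 463--520.

\bibitem[Gr\"unwald et al.(2024)]{safe}
Gr\"unwald, P., de Heide, R. and Koolen, W. (2024). Safe testing. \emph{J. R. Stat. Soc. Ser. B} \textbf{86} 1091--1128.

\bibitem[Koning(2024)]{koning}
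Koning, N. W. (2024). How e-values generalize hypothesis testing: a Neyman--Pearson lemma for the e-value. arXiv:2409.05654. Numbering refers to the revision with this title.

\bibitem[Krafft and Witting(1967)]{krafft}
Krafft, O. and Witting, H. (1967). Optimale Tests und ung\"unstigste Verteilungen. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{7} 289--302.

\bibitem[Kramkov and Schachermayer(1999)]{ks99}
Kramkov, D. and Schachermayer, W. (1999). The asymptotic elasticity of utility functions and optimal investment in incomplete markets. \emph{Ann. Appl. Probab.} \textbf{9} 904--950.

\bibitem[Kramkov and Schachermayer(2003)]{ks03}
Kramkov, D. and Schachermayer, W. (2003). Necessary and sufficient conditions in the problem of optimal investment in incomplete markets. \emph{Ann. Appl. Probab.} \textbf{13} 1504--1516.

\bibitem[Lardy et al.(2024)]{lardy}
Lardy, T., Gr\"unwald, P. and Harremo\"es, P. (2024). Reverse information projections and optimal e-statistics. \emph{IEEE Trans. Inform. Theory} \textbf{70} 7616--7631.

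\bibitem[Larsson et al.(2025)]{numeraire}
Larsson, M., Ramdas, A. and Ruf, J. (2025). The numeraire e-variable and reverse information projection. \emph{Ann. Statist.} \textbf{53}. arXiv:2402.18810.

\bibitem[Larsson et al.(2026a)]{constraints}
Larsson, M., Ramdas, A. and Ruf, J. (2026a). Testing hypotheses generated by constraints. arXiv:2504.02974.

\bibitem[Larsson et al.(2026b)]{testable}
Larsson, M., Ramdas, A. and Ruf, J. (2026b). A complete characterization of testable hypotheses. arXiv:2601.05217.

\bibitem[Mostovyi(2015)]{mostovyi}
Mostovyi, O. (2015). Necessary and sufficient conditions in the problem of optimal investment with intermediate consumption. \emph{Finance Stoch.} \textbf{19} 135--159.

\bibitem[Ram et al.(2026)]{grow}
Ram, A., Larsson, M., Ruf, J. and Ramdas, A. (2026). Strong duality for the GROW criterion. arXiv:2606.24768.

\bibitem[Saha and Ramdas(2026)]{saha}
Saha, A. and Ramdas, A. (2026). Optimal e-variables under constraints. arXiv:2604.21680.

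\bibitem[Sion(1958)]{sion}
Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.} \textbf{8} 171--176.

\bibitem[Stein(1955)]{stein}
Stein, C. (1955). A necessary and sufficient condition for admissibility. \emph{Ann. Math. Statist.} \textbf{26} 518--522.
\end{thebibliography}

\appendix
\section{Proofs}
\subsection{Two lemmas}
The first lemma is Lemma A1.1 of \citet{ds}, in the form of Lemma 2.8 of \citet{numeraire}.

\begin{lem}\label{lem:komlos}
For every sequence $(\xi_n)$ of $[0, \infty]$-valued random variables, there are finite convex combinations $\widetilde{\xi}_n \in \mathrm{conv}(\xi_n, \xi_{n+1}, \dots)$ that converge a.s.\ in $[0, \infty]$.
\end{lem}

Such combinations preserve existing limits, so applying the lemma twice gives common weights for two sequences.
We combine it with two consequences of Fatou's lemma.
The pointwise lower limit of valid e-values is valid, and $\|\liminf_n y_n\| \leq \liminf_n \|y_n\|$.

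The second lemma is a duality result for random utility functions that are bounded from above.

\begin{lem}\label{lem:duality}
Let $\phi(x, z)$ be measurable in $x$ and a concave utility function in $z$, with $\phi \leq K$ for a constant $K < \infty$.
Suppose $\phi(\eps_0)$ is $Q_a$-integrable for some $\eps_0 \in \cE$, and let $\phi^*(t) := \sup_{z \geq 0}\{\phi(z) - tz\}$ for $t \geq 0$.
Then
\begin{align*}
\max_{\eps \in \cE} \E[\phi(\eps)] = \inf_{y \geq 0,\ \|y\| < \infty} \{\|y\| + \E[\phi^*(y)]\}.
\end{align*}
\end{lem}

\begin{proof}
The supremum defining $\phi^*$ can be taken over positive rationals, so $\phi^*$ is measurable.
In $t$, it is finite, convex, non-increasing and lower semicontinuous, and hence continuous on $[0, \infty)$.
Moreover,
\begin{align}\label{eq:sandwich}
\phi(\eps_0) - t\eps_0 \leq \phi^*(t) \leq K.
\end{align}
Let $d$ denote the infimum in the lemma.
Since $\phi(\eps) \leq \phi^*(y) + y\eps$, we have $\E[\phi(\eps)] \leq d$ for all $\eps \in \cE$.
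It remains to find an e-value that reaches $d$.

Let $g_n := n/(1 + \eps_0)$ and $Y_n := \{y \in L^2(Q_a) : 0 \leq y \leq g_n\}$, which is convex and weakly compact.
Let $\cE_\infty$ be the convex set of bounded valid e-values, and define on $Y_n \times \cE_\infty$
\begin{align*}
f(y, \eps) := \E[\phi^*(y) + y\eps].
\end{align*}
By \eqref{eq:sandwich} and dominated convergence, $f$ is finite and norm-continuous in $y$.
Being convex, it is weakly lower semicontinuous in $y$.
It is affine and continuous in $\eps$ for the supremum norm.
The minimax theorem of \citet{sion} therefore gives
\begin{align*}
\inf_{y \in Y_n} \sup_{\eps \in \cE_\infty} f(y, \eps) = \sup_{\eps \in \cE_\infty} \inf_{y \in Y_n} f(y, \eps).
\end{align*}

By monotone convergence, $\sup_{\eps \in \cE_\infty} \E[y\eps] = \|y\|$, so the left-hand side is at least $d$.
The inner infimum on the right equals $\E[\phi_n(\eps)]$, where
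\begin{align*}
\phi_n(z) := \min_{0 \leq t \leq g_n} \{\phi^*(t) + tz\}.
\end{align*}
Indeed, one can measurably select the best $t$ in the finite grid $\{j2^{-k}g_n : 0 \leq j \leq 2^k\}$ and let $k \to \infty$, using continuity and dominated convergence.
Hence there are $\eps_n \in \cE$ with $\E[\phi_n(\eps_n)] \geq d - 1/n$.

Each $\phi_n$ is concave, non-decreasing and continuous in $z$, with $\phi \leq \phi_{n+1} \leq \phi_n \leq K$.
For $z > 0$, we have $\phi_n(z) = \phi(z)$ once $g_n$ exceeds the right derivative of $\phi$ at $z$.
Monotonicity and right-continuity of $\phi$ then also give $\phi_n(0) \downarrow \phi(0)$, a.s.

By Lemma \ref{lem:komlos}, convex combinations $\widetilde{\eps}_k$ converge a.s.\ to some $\widehat{\eps} \in \cE$.
For $k \geq n$, concavity and the ordering of the $\phi_j$ give $\E[\phi_n(\widetilde{\eps}_k)] \geq d - 1/k$.
The reverse Fatou lemma yields $\E[\phi_n(\widehat{\eps})] \geq d$, and monotone convergence yields $\E[\phi(\widehat{\eps})] \geq d$.
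\end{proof}

\subsection{Proof of Theorem \ref{thm:sequence}}
\begin{proof}
Apply Lemma \ref{lem:duality} with $\eps_0 = \eps^*$ and $\phi(z) = (U(z) - U(\eps^*)) \wedge 1$, setting $\phi = 0$ on the null set where $\eps^*$ or $U(\eps^*)$ is not finite.
Since $G(y) = \phi^*(y) + y\eps^*$, the gap of $(\lambda, y)$ equals $\lambda + \E[\phi^*(y)]$.
This proves \eqref{eq:gap}.

We next show that the right-hand side of \eqref{eq:gap} is zero if and only if $\eps^*$ is unbeaten.
Let $\eps \in \cE$ and $D := U(\eps) - U(\eps^*)$.
If $\eps^*$ is unbeaten, then $\E[D^+ \wedge 1] \leq \E[D^-]$, so $\E[D \wedge 1] \leq 0$.
Conversely, suppose the right-hand side is zero.
For $k \geq 1$, concavity gives
\begin{align*}
\phi\left((1 - 1/k)\eps^* + \eps/k\right) \geq (D \wedge k)/k.
\end{align*}
The argument of $\phi$ is valid, so $\E[D^+ \wedge k] \leq \E[D^-]$.
Letting $k \to \infty$ shows that $\eps^*$ is unbeaten.

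Finally, let $(\lambda_n, y_n)$ be least favorable.
The gap is convex in $(\lambda, y)$, so by Lemma \ref{lem:komlos} we may assume that $y_n \to y$ a.s.
Since $G(y_n) \to 0$ in $L^1(Q_a)$, we may pass to a subsequence along which $G(y_n) \to 0$ a.s.
Outside one null set, for all $z \geq 0$,
\begin{align*}
\phi(z) \leq y_n(z - \eps^*) + G(y_n).
\end{align*}
Divide by $z - \eps^*$ and let $n \to \infty$.
Letting $z \downarrow \eps^*$ then gives $U'(\eps^*) \leq y$.
Where $\eps^* > 0$, letting $z \uparrow \eps^*$ gives $y \leq U'_-(\eps^*)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:converse}}
\begin{proof}
Take $(\lambda_n, y_n)$ and $y$ from Theorem \ref{thm:sequence}, with gaps $\Gamma_n \to 0$.
By the definition of the gap,
\begin{align}\label{eq:slack}
0 \leq \lambda_n - \E[y_n\eps^*] \leq \Gamma_n.
\end{align}
For $\delta > 0$, choose $\eta$ such that $L_\delta := (U(\eps^*) - U(a\eps^* + \delta\eta))^+$ is integrable.
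Taking $z = a\eps^* + \delta\eta$ in the definition of $G$ gives
\begin{align*}
(1 - a)y_n\eps^* \leq G(y_n) + L_\delta + \delta y_n\eta.
\end{align*}
Hence, for every event $A$,
\begin{align}\label{eq:ui}
(1 - a)\E[y_n\eps^*1_A] \leq \Gamma_n + \E[L_\delta 1_A] + \delta\lambda_n.
\end{align}

With $A = \mathcal{X}$ and $\delta = (1 - a)/2$, \eqref{eq:slack} and \eqref{eq:ui} show that $\overline{\lambda} := \sup_n \lambda_n < \infty$.
In particular, $\|y\| \leq \overline{\lambda}$ and $y$ is a.s.\ finite.

Next, take $A = \{y_n\eps^* > R\}$, which has measure at most $\overline{\lambda}/R$.
Letting $n \to \infty$, then $R \to \infty$ and then $\delta \to 0$ in \eqref{eq:ui} shows that $(y_n\eps^*)$ is uniformly integrable.
By \eqref{eq:slack}, $\lambda_n \to \lambda := \E[y\eps^*]$, and therefore $\|y\| \leq \lambda$.

So $(\lambda, y)$ is a dual pair that satisfies complementary slackness.
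By \eqref{eq:limit}, $y$ is a supergradient of $U$ at $\eps^*$, which is the pointwise condition.
\end{proof}

\subsection{Proof of Proposition \ref{prp:comparison}}
The upper bounds on $\Delta$ follow from concavity.
For the lower bound, we average the capped optimizers and their certificates with the same weights.
Averaging destroys the identity $y = U'(\eps)$, but Markov's inequality for the weights preserves one side of it up to factors of two.

\begin{proof}
\textit{Upper bounds}.
If $U'(w) < \infty$, then for all $z \geq 0$,
\begin{align}\label{eq:capped}
U(z \wedge 1/\alpha) - U(w \wedge 1/\alpha) \leq U'(w)(z - w)^+.
\end{align}
Let $\eps, \eta \in \cE$ with $U'(b\eta)$ a.s.\ finite, and apply \eqref{eq:capped} with $z = 2b\eps$ and $w = b\eta$.
This gives
\begin{align*}
\E[U(2b\eps \wedge 1/\alpha)] \leq V_\alpha(b) + \E[U'(b\eta)(2b\eps - b\eta)^+].
\end{align*}
The last term is at most $2\|bU'(b\eta)\|$, which proves $\Delta(b) \leq 2\Lambda(b)$.

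Alternatively, choose $\eta = (1 + \eps)/2$.
Then $w \geq b/2$ and $z - w \leq 3w$, so the last integrand is at most $3wU'(w) \leq 3m(w) + 3U'(b/2)$.
This proves the bound in terms of $M$.

\medskip\noindent\textit{Lower bound}.
Suppose $\Delta(b) < \infty$, and choose $\alpha_j \downarrow 0$ along which the lower limit is attained.
The concave utility function $W_j(z) := U(2bz \wedge 1/\alpha_j)$ is bounded from above.
By Lemma \ref{lem:duality} with $\eps_0 = 1$, its expectation has a maximizer $\eps_j \in \cE$, and $W_j(\eps_j)$ is integrable.
By Corollary \ref{cor:converse} with $a = 0$ and $\eta = 1$, some pair $(\lambda_j, y_j)$ certifies $\eps_j$.

For $\eps \in \cE$, we have $W_j(\eps/2) \leq W_j(\eps_j) + y_j(\eps/2 - \eps_j)$.
Taking expectations and the supremum over $\eps$ yields
\begin{align*}
V_{\alpha_j}(b) \leq V_{\alpha_j}(2b) - \lambda_j/2.
\end{align*}
Hence $\limsup_j \lambda_j \leq 2\Delta(b)$.
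The pointwise condition also gives
\begin{align}\label{eq:pointwise}
y_j \geq 2bU'(2b\eps_j), \quad \textnormal{a.s.\ on } \{2b\eps_j < 1/\alpha_j\}.
\end{align}

By Lemma \ref{lem:komlos}, there are convex weights $(\pi_{nj})_{j \geq n}$ such that, a.s.,
\begin{align*}
\widetilde{\eps}_n := \sum_j \pi_{nj}\eps_j \to \eta, \qquad \widetilde{y}_n := \sum_j \pi_{nj}y_j \to y,
\end{align*}
with $\eta \in \cE$ and $\|y\| \leq 2\Delta(b)$.

Fix a sample point at which $\eta < \infty$, both limits hold, and \eqref{eq:pointwise} holds for all $j$.
Let $t > 2\eta$.
For large $n$, we have $\widetilde{\eps}_n \leq t/2$ and $2bt < 1/\alpha_n$.
By Markov's inequality, the indices $j$ with $\eps_j \leq t$ then carry at least half of the weight $\pi_{nj}$.
For each of them, \eqref{eq:pointwise} gives $y_j \geq 2bU'(2bt)$.
Therefore $\widetilde{y}_n \geq bU'(2bt)$.

Letting $n \to \infty$ and then $t \downarrow 2\eta$, right-continuity of $U'$ gives $y \geq bU'(4b\eta)$.
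It follows that $\Lambda(4b) \leq 4\|y\| \leq 8\Delta(b)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:existence}}
\begin{proof}
We start with \eqref{eq:multiplier}.
Let $(\lambda_b, y)$ certify $\eps^*$ for $U_b$.
Then $y \geq bU'(b\eps^*)$, so $\Lambda(b) \leq \lambda_b$.
For $\eta \in \cE$ with $\|U'(b\eta/2)\| < \infty$, the supergradient inequalities at both points give
\begin{align*}
y(\eps^* - \eta/2) \leq U(b\eps^*) - U(b\eta/2) \leq bU'(b\eta/2)\eps^*.
\end{align*}
Taking expectations gives $\lambda_b/2 \leq \|bU'(b\eta/2)\|$, and so $\lambda_b \leq 4\Lambda(b/2)$.

By \eqref{eq:multiplier}, the first statement implies the third.
The second and third are equivalent by Proposition \ref{prp:comparison}.
Now assume the third.
By \eqref{eq:multiplier}, we only need to find a certificate for each $U_b$.
Replacing $U$ by $U_b$ replaces $\Lambda(\cdot)$ by $\Lambda(b\,\cdot)$, so it suffices to treat $b = 1$.

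\medskip\noindent\textit{The benchmark}.
Define
\begin{align*}
S := \{c\eta : c > 0,\ \eta \in \cE,\ \|U'(c\eta)\| < \infty\}.
\end{align*}
For $\zeta \in S$, the variable $U(\zeta)$ is a.s.\ finite.
If $\xi$ is any multiple of a valid e-value, then
\begin{align}\label{eq:support}
U(\xi) - U(\zeta) \leq U'(\zeta)\xi,
\end{align}
and the right-hand side is integrable.
Using this in both directions shows that $U(\zeta) - U(\zeta')$ is integrable for all $\zeta, \zeta' \in S$.

As $\Lambda(1) < \infty$, we can fix $\zeta_0 \in S \cap \cE$.
By \eqref{eq:support},
\begin{align*}
F(\eps) := \E[U(\eps) - U(\zeta_0)]
\end{align*}
is well-defined and concave on $\cE$, with values in $[-\infty, \infty)$.
Its supremum $v$ lies in $[0, \|U'(\zeta_0)\|]$.

\medskip\noindent\textit{The optimizer}.
By Lemma \ref{lem:komlos} and concavity, there are $\eps_n \in \cE$ with $F(\eps_n) \to v$ that converge a.s.\ to some $\eps^* \in \cE$.
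Let $\zeta \in S$.
By \eqref{eq:support},
\begin{align*}
U(\eps_n) - U(\zeta_0) - U'(\zeta)\eps_n \leq U(\zeta) - U(\zeta_0),
\end{align*}
which is an integrable upper bound.
The reverse Fatou lemma gives
\begin{align*}
F(\eps^*) \geq F(\eps^*) - \E[U'(\zeta)\eps^*] \geq v - \|U'(\zeta)\|.
\end{align*}
Since $\inf_{\zeta \in S} \|U'(\zeta)\| = \inf_{c > 0} \Lambda(c)/c = 0$, we obtain $F(\eps^*) = v$.
In particular, $U(\eps^*) - U(\zeta_0)$ is integrable.
For every $\eps \in \cE$, the difference $U(\eps) - U(\eps^*)$ then has an integrable positive part and expectation $F(\eps) - v \leq 0$.
So $\eps^*$ is $U$-optimal.

\medskip\noindent\textit{The certificate}.
For $\delta > 0$, finiteness of $\Lambda(\delta)$ gives some $\eta \in \cE$ with $\delta\eta \in S$.
Then $U(\eps^*) - U(\delta\eta)$ is integrable.
Corollary \ref{cor:converse} with $a = 0$ completes the proof.
\end{proof}

\subsection{Proof of Corollary \ref{cor:marginal}}
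\begin{proof}
Scaling down an e-value preserves validity, so $M$ is non-decreasing.
If $M(b) = o(b)$, it is therefore finite everywhere, and Proposition \ref{prp:comparison} gives the second statement of Theorem \ref{thm:existence}.

For the last claim, let $b, R \geq 1$.
Since $U'$ is non-increasing,
\begin{align*}
\frac{m(b\eps)}{b} \leq m(\eps)1\{\eps > R\} + \frac{1}{b}\sup_{z \leq bR} m(z).
\end{align*}
The second term vanishes as $b \to \infty$, because $m$ is locally bounded and $m(z) = o(z)$.
By Theorem 2.6 of \citet{numeraire}, $\sup_{\eps \in \cE} Q_a(\eps > R) \to 0$ as $R \to \infty$.
Uniform integrability then makes the expectation of the first term uniformly small for large $R$.
Hence $M(b) = o(b)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:single}}
\begin{proof}
The third statement says that $\Lambda(1) < \infty$.
It follows from the first by \eqref{eq:multiplier}, and implies the second by Proposition \ref{prp:comparison}.

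\medskip\noindent\textit{The second statement implies the first}.
If $U'$ vanishes somewhere, then $m$ is bounded and Corollary \ref{cor:marginal} applies.
So assume $U' > 0$.
By Proposition \ref{prp:comparison}, $\|U'(4\eta_0)\| < \infty$ for some $\eta_0 \in \cE$.
Let $\eta := (1 + \eta_0)/2 \geq 1/2$ and $N(b) := \|U'(b\eta)\|$.
The function $N$ is non-increasing, and $N(8) < \infty$.

For every $s > 0$, \eqref{eq:doubling} gives
\begin{align*}
\sup_{z \geq s} \frac{U'(z)}{U'(2z)} \leq \max\left\{\frac{1}{c_1}, \frac{U'(s)}{U'(2z_0)}\right\} < \infty.
\end{align*}
Taking $s = b/2$ shows that $N(2b) < \infty$ implies $N(b) < \infty$, so $N$ is finite everywhere.
For $b \geq 2z_0$, \eqref{eq:doubling} also gives $N(2b) \leq c_2N(b)$, so $N(b) \to 0$.
As $\Lambda(b) \leq bN(b)$, Theorem \ref{thm:existence} applies.

\medskip\noindent\textit{The last two statements}.
Suppose $m$ is non-decreasing on $[z_1, \infty)$, where $z_1 \geq 1$.

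If $(\lambda, y)$ certifies $\eps^*$, then $U'(\eps^*) \leq y$ and so $I(y) \leq \eps^*$.
Hence the first statement implies the fifth.

Assume the fifth, and let $y := \lambda\, dP/dQ_a$ and $\zeta := I(y)$.
Right-continuity gives $U'(\zeta) \leq y$.
Distinguishing the cases $\eps \geq \zeta$, $z_1 \leq \eps < \zeta$ and $\eps < z_1$ yields
\begin{align*}
m(\eps) \leq y\eps + y\zeta + z_1U'(1).
\end{align*}
The right-hand side is integrable for $\eps \in \cE$, which proves the fourth statement.

Finally, assume the fourth, and suppose $M(1) = \infty$.
Choose $\eps_j \in \cE$ with $\E[m(\eps_j)] \geq 4^j$, and let $\eps := \sum_{j \geq 1} 2^{-j}\eps_j \in \cE$.
Where $2^{-j}\eps_j \geq z_1$, we have $m(\eps) \geq m(2^{-j}\eps_j) \geq 2^{-j}m(\eps_j)$.
Elsewhere, $2^{-j}m(\eps_j) \leq z_1U'(1)$.
Hence $\E[m(\eps)] \geq 2^j - z_1U'(1)$ for every $j$, a contradiction.
So $M(1) < \infty$, and Proposition \ref{prp:comparison} gives the second statement.
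\end{proof}

\subsection{Proof of Theorem \ref{thm:classification}}
\begin{proof}
The fourth statement implies the first by Corollary \ref{cor:marginal}.
The first implies the second and third by Section \ref{sec:certificates}.
It remains to refute the second and third statements when the fourth fails.
In each counterexample, $H$ is countable and $Q_s = 0$.

\medskip\noindent\textit{Concave utilities that grow too fast}.
Suppose $U$ is concave and $m$ is unbounded, so that $U$ is strictly increasing.
Example \ref{exm:box} refutes the third statement.

For the second, keep $z_j$ and $Q$ from that example, and let
\begin{align*}
p_j := \frac{U'(z_j)}{jU'(1)} \in (0, 1].
\end{align*}
Let $H = \{P\}$, where $P(\{j\}) = 2^{-j}p_j$ for $j \geq 1$ and the remaining mass is at $0$.

Suppose $\eps^*$ is unbeaten.
Comparison with the constant $1$ shows that $\eps^*(i) > 0$ for some $i \geq 1$.
Moving a small amount of $P$-expectation from $i$ to another point $j \geq 1$ preserves validity and cannot increase the utility.
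Hence
\begin{align*}
\frac{U'(\eps^*(j))}{p_j} \leq \frac{U'_-(\eps^*(i))}{p_i} < \infty.
\end{align*}
For all large $j$, this gives $U'(\eps^*(j)) < U'(z_j)$, and so $\eps^*(j) > z_j$.
Then $P(\{j\})\eps^*(j) \geq 1/U'(1)$ for all large $j$, which contradicts validity.

\medskip\noindent\textit{Non-concave utilities: a common construction}.
Suppose $U$ is not concave.
By right-continuity at zero, it is not concave on $(0, \infty)$.
So there are $0 < a_0 < x_0 < a_1$ with $U(x_0) < \ell(x_0)$, where $\ell$ is the affine function that agrees with $U$ at $a_0$ and $a_1$.
We build a problem in which one part of the sample space receives a budget close to $x_0$.
As $x_0$ may be below $1$, we add a point $*$ that competes for the budget.

Choose $R \geq a_1$ with $U(R) > U(1)$, and let $c := \min\{z : U(z) \geq U(R)\}$.
Then $1 < c \leq R$, and $U(v) < U(c)$ for $v < c$.
Choose $s > 0$ so small that $t := (1 - sx_0)/c$ is positive and $s + t \leq 1$.
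Define the decreasing function $x(v) := (1 - tv)/s$, which satisfies $x(c) = x_0$.
By right-continuity of $U$, there is a $v_0 \in (0, c)$ such that $x(v_0) < a_1$ and $U < \ell$ on $[x_0, x(v_0)]$.
Finally, choose $q \in (0, 1)$ so small that
\begin{align}\label{eq:q}
q(U(R) - U(x_0)) < (1 - q)(U(c) - U(v_0)).
\end{align}

Let $(T, \nu)$ be either a one-point probability space or $[0, 1]$ with Lebesgue measure.
Let $\mathcal{A} = \{T\}$ in the first case, and let $\mathcal{A}$ consist of the non-degenerate intervals with rational endpoints in the second.
Let $\mathcal{M}$ be a countable set of probability measures on $T$ that contains $\nu$.
On $\mathcal{X} = T \cup \{*, \dagger\}$, set $Q := q\nu + (1 - q)\delta_*$.
The hypothesis $H$ consists of the measures
\begin{align*}
s\mu + t\delta_* \quad (\mu \in \mathcal{M}), \qquad c^{-1}\delta_*, \qquad R^{-1}\nu(\,\cdot \mid A) \quad (A \in \mathcal{A}),
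\end{align*}
each completed to a probability measure by mass at $\dagger$.

Since $Q(\{\dagger\}) = 0$, we may restrict to e-values that vanish at $\dagger$.
Such an e-value is a pair $(f, v)$, consisting of its restriction to $T$ and its value at $*$.
Using the Lebesgue differentiation theorem if $T = [0, 1]$, it is valid if and only if
\begin{align*}
v \leq c, \qquad f \leq R \quad \nu\textnormal{-a.e.}, \qquad \sup_{\mu \in \mathcal{M}} \int f\,d\mu \leq x(v).
\end{align*}
All utilities are a.s.\ at most $U(R)$, and the constant $1$ has finite utility.
Being unbeaten and being $U$-optimal are therefore both equivalent to maximizing
\begin{align*}
J(f, v) := q\int U(f)\,d\nu + (1 - q)U(v).
\end{align*}
The pair $(x_0, c)$ is valid, and by \eqref{eq:q} it is strictly better than every valid pair with $v \leq v_0$.
For any maximizer $(f, v)$, the number $x := x(v)$ thus satisfies
\begin{align}\label{eq:dent}
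a_0 < x < a_1, \qquad U(x) < \ell(x) \leq U(R).
\end{align}

\medskip\noindent\textit{Refuting the third statement}.
Let $T$ be a single point and $\mathcal{M} = \{\nu\}$.
The valid pairs form a compact set and $J$ is upper semicontinuous, so a maximizer $(f, v)$ exists.
By monotonicity, $(x, v)$ is also a maximizer.
If it were certified, $x$ would maximize $U(z) - yz$ for some $y \geq 0$.
Comparing with $z = a_0$ and $z = a_1$ would give $U(x) \geq \ell(x)$, contradicting \eqref{eq:dent}.

\medskip\noindent\textit{Refuting the second statement}.
Let $T = [0, 1]$, and let $\mathcal{M}$ consist of $\nu$ and the measures with densities $1 \pm 2^{-j}\cos(\pi j\omega)$, $j \geq 1$.
With $C_j(f) := \int_0^1 f(\omega)\cos(\pi j\omega)\,d\omega$, the last validity constraint becomes
\begin{align}\label{eq:fourier}
\int f\,d\nu + \sup_{j \geq 1} 2^{-j}|C_j(f)| \leq x(v).
\end{align}

Suppose $(f, v)$ is a maximizer.
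We claim that there is a measurable $g : [0, 1] \to [0, R]$ with
\begin{align*}
\int g\,d\nu < x, \qquad \int U(g)\,d\nu > \int U(f)\,d\nu.
\end{align*}
If $\int f\,d\nu < x$, raise $f$ to $R$ on a subset of $\{f < x\}$ of sufficiently small positive measure, and use \eqref{eq:dent}.
If $\int f\,d\nu = x$, then \eqref{eq:fourier} forces $C_j(f) = 0$ for all $j \geq 1$, so $f = x$ a.e.\ by completeness of the cosine basis.
In that case, choose $x' \in (a_0, x)$ with $\ell(x') > U(x)$, and let $g$ take the values $a_0$ and $a_1$ with mean $x'$.
This proves the claim.

Now let $g_k(\omega) := g(k\omega \bmod 1)$ for integers $k \geq 1$, which has the same distribution as $g$ under $\nu$.
These functions converge weakly in $L^2(\nu)$ to the constant $\int g\,d\nu$, so $C_j(g_k) \to 0$ for each $j \geq 1$.
Since $|C_j(g_k)| \leq R$, it follows that $\sup_j 2^{-j}|C_j(g_k)| \to 0$.
For large $k$, the pair $(g_k, v)$ is therefore valid and $J(g_k, v) > J(f, v)$.
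This is a contradiction, so no unbeaten e-value exists.
\end{proof}

\subsection{Proof of Corollary \ref{cor:logpower}}
\begin{proof}
With $w := z + e^{r-1}$, the derivative of $U^{(r)}$ is $r(\log w)^{r-1}/w$.
It is non-increasing because $\log w \geq r - 1$, and the ratio of its values at $2z$ and $z$ tends to $1/2$.
Moreover, $m$ is non-decreasing, with $m(z) \sim r(\log z)^{r-1}$ as $z \to \infty$.
By Theorem \ref{thm:single}, the Neyman--Pearson lemma holds if and only if $\E[(\log^+\eps)^{r-1}] < \infty$ for every $\eps \in \cE$.

By Corollary \ref{cor:marginal}, $\eps^{\log}$ has a certificate, which must be $y = 1/\eps^{\log}$ and $\lambda = Q_a(\mathcal{X})$.
Hence $\E[\eps/\eps^{\log}] \leq 1$ for every $\eps \in \cE$.
In the bound
\begin{align*}
\log^+\eps \leq \log^+\eps^{\log} + \log^+(\eps/\eps^{\log}),
\end{align*}
the last term therefore has finite moments of every order.
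So it suffices to check the condition at $\eps = \eps^{\log}$.

For the last claim, Theorem 3.6 of \citet{numeraire} states that if $Q_s = 0$, then $\E[\log\eps^{\log}] = \inf_{P \in \Heff} \mathrm{KL}(Q \,\|\, P)$.
The negative part of $\log\eps^{\log}$ is integrable, since $\E[1/\eps^{\log}] \leq 1$.
\end{proof}

\end{document}
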